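\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Slow Open-Loop Rotation of One Lyapunov Function Makes CLF-CBF Quadratic Programs Almost Globally Stabilize the Integrator in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic programs (QPs) that combine a control Lyapunov function (CLF) with a control barrier function (CBF) keep the state safe, but may trap it at the boundary of the safe set. Reis, Aguiar and Tabuada exhibited such traps, suggested rotating the CLF around the goal, and left non-convex obstacles open. We study what this mechanism can achieve for the integrator in $\R^n$. Given $n\ge3$ and a spherical shell centered at the goal, we construct one CLF and one arbitrarily slow, open-loop rotation signal with the following property. For every connected safe set that contains the goal and has a smooth boundary inside the shell, the QP is safe and steers almost every initial state to the goal. Neither the CLF nor the signal depends on the obstacles. The proof uses the undesirable equilibria to carry the state along the boundary, and it gives no bound on the convergence time. We also prove two impossibility results. Every convex CLF has a trap that survives rotation at any speed. In the plane, every CLF has a trap that survives all slow rotations, even those chosen with full knowledge of the obstacle.
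\end{abstract}

\section{INTRODUCTION}

The controller of \cite{Ames2014,Ames2017} solves a quadratic program (QP) at each state. A control barrier function (CBF) supplies a hard safety constraint, and a control Lyapunov function (CLF) supplies a soft stabilization constraint. Much of its appeal is that the two functions can be designed separately. Reis, Aguiar and Tabuada \cite{Reis2021} showed the cost of this separation: even for an integrator and one circular obstacle, the closed loop can have a stable equilibrium on the boundary of the safe set. Their remedy, \emph{Lyapunov shaping}, replaces a reference CLF $V_r(x)$ by $V_r(Qx)$, where the rotation $Q$ is a virtual state driven through an extra constraint. Their theorem on this controller concerns the absence of boundary equilibria for a convex CBF. Convergence is illustrated by simulations, and non-convex obstacles are left for future work.

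Later work modified the QP to remove interior equilibria and some boundary equilibria \cite{Tan2024}. The work closest to ours is \cite{Reis2024}, where a quadratic CLF is adapted to each quadratic CBF so that the boundary equilibria become unstable. That yields almost global convergence provided there are no other attractors, and CBF-based controllers can indeed create limit cycles \cite{Mestres2025}. Other approaches to non-convex obstacles construct a function or a change of coordinates from the obstacle geometry \cite{Koditschek1990,Notomista2024}, switch to a boundary-following mode \cite{Lumelsky1986,Sawant2023}, or inject noise \cite{Elamvazhuthi2026}. These results leave a basic question unanswered. Can the original two-constraint QP converge among obstacles of arbitrary shape, with a deterministic CLF designed without knowing them?

We answer this question for the integrator. First, we show that rotating a convex CLF cannot do so (Theorem~\ref{thm:convex}). Second, in the plane, slow rotation cannot do so for any CLF (Theorem~\ref{thm:plane}). Our main result is that in every dimension $n\ge3$ it can (Theorem~\ref{thm:main}). One explicit CLF, turned arbitrarily slowly along one fixed curve $Q(t)$, gives almost global convergence in every connected safe set whose smooth boundary lies in a prescribed shell around the goal. The number, shape, curvature and spacing of the obstacles are unrestricted, and the rotation uses no measurements. This is an existence result, and we make no claim about the time needed to converge.

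The construction keeps the undesirable equilibria and uses them. The CLF is chosen so that \emph{every} boundary point is an equilibrium for some orientation. A connected family of such equilibria then lets a slow rotation move the state anywhere along an obstacle, against the decrease of the CLF. Three ingredients have precedents. Steering along a connected family of steady states is the quasi-static method of \cite{CoronTrelat2004}. Removing uncertainty by pushing against walls is the principle of sensorless manipulation \cite{Erdmann1988}. Cycling through a dense list of candidate controls goes back to universal adaptive stabilization \cite{Martensson1985}.

{\bf Notation.}
Smooth means $C^\infty$, $\nabla$ is the gradient in $x$, and $\vol$ is Lebesgue measure. We write $\SO(n)$ for the rotation group, and $\hat\omega\in\mathfrak{so}(n)$ for the skew-symmetric matrix associated with $\omega\in\R^{n(n-1)/2}$. The sphere of radius $\rho$ about the origin is $S_\rho$, and $\angle(v,w)\in[0,\pi]$ is the angle between two nonzero vectors. Throughout, $n\ge2$.

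\section{Quadratic Programs with a Rotating CLF}

We consider the integrator
\begin{align}
\dot x=u,\qquad x,u\in\R^n, \label{eq:plant}
\end{align}
with the goal at the origin. A plant $\dot x=f(x)+g(x)v$ with $g$ of rank $n$ takes this form under the feedback $v=g\T(gg\T)^{-1}(u-f)$.

\begin{definition}[CLFs]
A reference CLF is a smooth, positive definite, radially unbounded function $V_r:\R^n\to\R$ with $\nabla V_r(x)\ne0$ for all $x\ne0$.
\end{definition}

Fix radii $0<r_1<r_2$ and call $\{r_1<\norm{x}<r_2\}$ the \emph{shell}. These two numbers are the only prior information about the obstacles.

\begin{definition}[Admissible CBFs]
A smooth $h:\R^n\to\R$ is admissible if $h(0)>0$, the safe set $\C=\{h\ge0\}$ is connected, $\nabla h\ne0$ on $\partial\C=\{h=0\}$, and $\partial\C$ lies in the shell.
\end{definition}

The set $\C$ may be bounded or unbounded. Near $\partial\C$ we put $\nu=\nabla h/\norm{\nabla h}$ and $P=I_n-\nu\nu\T$.

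\subsection{Quadratic Program Formulation}

Following \cite{Reis2021}, let
\begin{align}
V(x,Q)=V_r(Qx),\qquad \dot Q=Q\hat\omega,\quad Q\in\SO(n). \label{eq:rot}
\end{align}
Then $\dot V=\nabla V\T u+\nabla V\T\hat\omega x$. Fix $p>0$, a smooth class $\mathcal K$ function $\gamma$, and a smooth extended class $\mathcal K$ function $\alpha$ with $\alpha'(0)>0$. Set
$$c=\gamma(V)+\nabla V\T\hat\omega x .$$
The input $u=k(x,Q,\omega)$ is given by
\begin{align}
\min_{(u,w)\in\R^{n+1}}\ &\norm{u}^2+pw^2 \label{eq:QP}\\
\text{s.t.}\quad &\nabla V\T u+c\le w,\nonumber\\
&\nabla h\T u+\alpha(h)\ge0.\nonumber
\end{align}
These are the CLF and CBF constraints of \cite{Reis2021}. We omit the third constraint used there, and treat $\omega$ as an external \emph{signal}, meaning a measurable, locally bounded function of time. Our negative results therefore cover any rule for choosing $\omega$, but not additional constraints on $u$.

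\begin{definition}[Slow rotation]
A bound $\bar\omega>0$ is slow for $V_r$ if $c>0$ whenever $x\ne0$, $Q\in\SO(n)$ and $\norm{\omega}\le\bar\omega$.
\end{definition}

In other words, the rotation is never fast enough to provide the required decrease of $V$ by itself.

\section{Analysis of the Closed-Loop System}

\subsection{Equilibrium points}

The next lemma collects what we need from the Karush-Kuhn-Tucker (KKT) conditions. Part (c) is the description of boundary equilibria in \cite{Reis2021}. All proofs are in the Appendix.

\begin{lemma}\label{lem:QP}
Let $h$ be admissible. The map $k$ is locally Lipschitz for $x$ near $\C$, and $\C$ is forward invariant. Moreover, for $x\in\C$:

(a) $k=-\lambda_1\nabla V+\lambda_2\nabla h$ with $\lambda_1,\lambda_2\ge0$, and $\norm{k}\le\sqrt p\,|c|$.

(b) If $c>0$, then $\lambda_1>0$ and $\lambda_1\nabla V\T k\le-\norm{k}^2$.

(c) If $c>0$, then $k=0$ exactly when $x\in\partial\C$ and $\nabla V$ is a positive multiple of $\nabla h$.

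(d) Near any $(x,Q,\omega)$ with $h=0$, $c>0$ and $\nabla V\T\nabla h>0$,
\begin{align}
k&=-\lambda_1P\nabla V-\alpha(h)\,\nu/\norm{\nabla h}, \label{eq:active}\\
\lambda_1&=\frac{c-\alpha(h)\,\nabla V\T\nu/\norm{\nabla h}}{p^{-1}+\norm{P\nabla V}^2}.\nonumber
\end{align}
\end{lemma}

A pair $(x,Q)$ as in (c) is called a \emph{boundary equilibrium}. Near it the closed loop is smooth and $\dot h=-\alpha(h)$.

\subsection{Traps that survive rotation}

The first obstruction applies in particular to every convex CLF, and so to every quadratic one.

\begin{theorem}\label{thm:convex}
Let $V_r$ be a reference CLF with $x\T\nabla V_r(x)>0$ on some sphere $S_\rho$, $r_1<\rho<r_2$. Then there are an admissible $h$ and a compact set $H\subset\C\setminus\{0\}$ with nonempty interior such that solutions of \eqref{eq:plant}--\eqref{eq:QP} starting in $H$ remain in $H$, for every $Q(0)$ and every signal $\omega$.
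\end{theorem}

The second obstruction is specific to the plane and does not depend on the shape of the CLF.

\begin{theorem}\label{thm:plane}
Let $n=2$, let $V_r$ be any reference CLF, and let $\bar\omega$ be slow for $V_r$. Then there are an admissible $h$ and a closed disc $\Delta$ in the shell with the following property. For each $Q(0)$, there is a nonempty open set of states $x(0)\in\C$ whose solutions remain in $\Delta$ under every signal with $\norm{\omega}\le\bar\omega$.
\end{theorem}

The trap is a small spiral wall. To leave it, the direction of $\nabla V$ would have to make many full turns, whereas in the plane its net turning at a given point is bounded.

\section{Open-Loop Lyapunov Shaping}

From now on $n\ge3$. We define the CLF and the signal, and then state the main result.

\subsection{The reference CLF}

Choose smooth positive functions $a,b$ on $[r_1/4,4r_2]$ such that
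\begin{itemize}
\item $a'<0$ on $[r_1/4,r_1)$, $a(r_1/2)>1$, and $a=1/4$ on $[r_1,4r_2]$;
\item $b$ is constant on $[r_1/4,r_1/2]$, $b'>0$ on $(r_1/2,4r_2]$, $b(r_2)\le1/4$, and $b(2r_2)>1$.
\end{itemize}
For $x=\rho\theta$ with $\norm{\theta}=1$ and $r_1/4\le\rho\le4r_2$, put
\begin{align}
U(x)=U_0+2a(\rho)\theta_1-a(\rho)^2+\big(\theta_2+b(\rho)\big)^2, \label{eq:U}
\end{align}
where the constant $U_0$ makes $U$ positive. Take $\epsilon_0>0$ with $\epsilon_0\rho^2\le U\le\rho^2/\epsilon_0$. Let $\chi_1,\chi_2$ be smooth nondecreasing functions of $\rho$ that rise from $0$ to $1$ inside $(r_1/4,r_1/2)$ and $(2r_2,4r_2)$, respectively. Define
\begin{align}
V_r=(1-\chi_1)\,\epsilon_0\rho^2+(\chi_1-\chi_2)\,U+\chi_2\,\rho^2/\epsilon_0 . \label{eq:Vr}
\end{align}
Thus $V_r=U$ on the shell, and $V_r$ is a multiple of $\norm{x}^2$ on $B=\{\norm{x}<r_1/4\}$ and on $\{\norm{x}\ge4r_2\}$.

Write $N=\nabla V_r/\norm{\nabla V_r}$ and $\vartheta(x)=\angle(x,N(x))$. Call $x\ne0$ \emph{regular} if the map
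\begin{align}
\Phi_x:\SO(n)\to S_1,\qquad \Phi_x(S)=S\T N(Sx), \nonumber
\end{align}
is a submersion at $I_n$. At such a point, small rotations of the CLF tilt its gradient in every direction.

\begin{lemma}\label{lem:CLF}
The function \eqref{eq:Vr} is a reference CLF. For $r_1\le\rho\le r_2$ it has the following properties.

(a) The restriction of $V_r$ to $S_\rho$ has exactly one local minimizer, and all its critical points are regular.

(b) There is a continuous map $X:[r_1,r_2]\times[0,\pi]\to\R^n$ such that $X(\rho,\beta)\in S_\rho$ is regular, $\vartheta(X(\rho,\beta))=\beta$, and $X(\rho,0)$ is the minimizer in (a).

(c) All points of $S_\rho$ are regular except possibly two points $z_1(\rho),z_2(\rho)$. These depend smoothly on $\rho$ and satisfy $0<\vartheta(z_j)<\pi$.
\end{lemma}

The term $\nabla V\T\hat\omega x$ vanishes unless $r_1/4\le\norm{x}\le4r_2$. By compactness, every sufficiently small $\bar\omega$ is slow for \eqref{eq:Vr}.

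\subsection{The rotation signal}

Fix $\bar\omega>0$ and a countable dense set $\mathcal Q\subset\SO(n)$. For each integer $\ell\ge1$, choose countably many smooth signals on $[0,\ell]$, bounded by $\bar\omega$ and vanishing near both endpoints, that are $L^1$-dense among the signals on $[0,\ell]$ bounded by $\bar\omega$. Let $\mathcal W$ be the union of these families. Let $(Q_j,\omega_j)_{j\ge1}$ list every element of $\mathcal Q\times\mathcal W$ infinitely often.

Starting from $Q(0)=I_n$, the signal $\omega^\star$ runs through stages $j=1,2,\dots$, each with three parts.
\begin{enumerate}
\item Turn to $Q_j$ by a smooth signal, bounded by $\bar\omega$ and vanishing near its endpoints. Let $t_j\ge1$ be the time at which this turn ends.
\item Pause, with $\omega=0$, for a duration $j\,t_j$.
\item Apply $\omega_j$.
\end{enumerate}
The signal $\omega^\star$ is smooth, is bounded by $\bar\omega$, and is constructed from $n$ and $\bar\omega$ alone.

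\begin{theorem}\label{thm:main}
Let $n\ge3$, let $V_r$ be given by \eqref{eq:Vr}, and let $\bar\omega$ be slow for $V_r$. For every admissible $h$, the system \eqref{eq:plant}--\eqref{eq:QP} has the following properties.

(i) For every $(x(0),Q(0))\in\C\times\SO(n)$, some signal with $\norm{\omega}\le\bar\omega$ gives $x(t)\to0$.

(ii) Under the fixed signal $\omega^\star$, with $Q(0)=I_n$, the set $\C$ is forward invariant and the origin is locally uniformly asymptotically stable. The states $x(0)\in\C$ for which $x(t)\not\to0$ form a closed set of Lebesgue measure zero.
\end{theorem}

For (i), the state settles at a boundary equilibrium, is carried along the obstacle through the equilibria supplied by $X$, and is released at a pass that leads toward the origin. For (ii), a long pause gathers all but an exponentially small volume of states near finitely many points, and one element of $\mathcal W$ sends all of those points to $B$.

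\begin{remark}
The rotating function remains a Lyapunov function. Where the CBF constraint is inactive,
$$\dot V=\frac{p^{-1}\nabla V\T\hat\omega x-\gamma(V)\norm{\nabla V}^2}{p^{-1}+\norm{\nabla V}^2},$$
which is negative for all $x\ne0$ when $\bar\omega$ is small enough. Then $V$ can increase only while the CBF constraint is active.
\end{remark}

\begin{remark}
The exceptional set in (ii) cannot be empty in general. If every state in the compact invariant set $\C\cap\{\norm{x}\le4r_2\}$ converged, the flow would map this set into $B$ in finite time. The set would then be contractible, which fails already for one spherical obstacle.
\end{remark}

\begin{remark}
The safety filter that minimizes $\norm{u+\nabla V}^2$ subject to the CBF constraint satisfies Lemma~\ref{lem:QP} with $\lambda_1=1$, with $\norm{k}\le\norm{\nabla V}$, and with $x\ne0$ in place of $c>0$. The same proofs give all three theorems for this filter, and every finite $\bar\omega$ then counts as slow.
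\end{remark}

\section{Examples}

Take $n=3$, $r_1=1$ and $r_2=5$. The ball of radius $1.5$ centered at $(0,3,0)$, which is the spatial version of the obstacle in \cite{Reis2021}, gives an admissible CBF. The same pair $(V_r,\omega^\star)$ works if the ball is replaced by a cup, a knotted tube, or any smooth labyrinth in that shell with connected free space, however narrow its corridors are.

A planar robot can use Theorem~\ref{thm:main} after adding one virtual coordinate $\xi$ with $\dot\xi=u_3$. Let $h$ be admissible in $\R^2$ with $\C$ compact. Choose a smooth even function $\chi$ that vanishes on $[-r_1,r_1]$ and satisfies $\chi'>0$ on $(r_1,\infty)$ and $\chi(r_2)\ge1$. Put
$$\tilde h(x,\xi)=\tanh h(x)-\chi(\xi).$$
Each point of $\{\tilde h\ge0\}$ is joined to $\C\times\{0\}$ by a vertical segment, so this set is connected. If $\tilde h=0$ and $\chi'=0$, then $h=0$ and $\nabla h\ne0$. Hence $\tilde h$ is admissible in $\R^3$ for the radii $r_1$ and $2r_2$. Since $\tilde h\ge0$ implies $h\ge0$, the robot is safe, and it converges from almost every initial pair $(x,\xi)$ with $\tilde h\ge0$. Theorem~\ref{thm:plane} does not apply, because $\xi$ enters the barrier and is driven by the QP.

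\section{CONCLUSIONS}

For the integrator, slow rotation of a single CLF can serve all connected safe sets with smooth boundary in a given shell if and only if the dimension $n\ge2$ is at least three. In that case a fixed open-loop signal suffices, and the CLF must be non-convex. Our signal searches a dense list, and its maneuvers may pass through unstable equilibria, so we have shown neither fast convergence nor robustness to disturbances. Natural next problems are to obtain these properties by feedback on $Q$, and to treat underactuated plants.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:QP}}

The constraint gradients in $(u,w)$ are $(\nabla V,-1)$ and $(\nabla h,0)$. They are independent where $\nabla h\ne0$. Where $\nabla h=0$ in $\C$, we have $h>0$ and the second constraint is inactive. A strongly convex QP with independent active constraint gradients has a solution that is locally Lipschitz in its data \cite{Hager1979}. Invariance follows from $\dot h\ge-\alpha(h)$.

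The KKT conditions give the formula in (a), together with $pw=\lambda_1$ and $\lambda_2(\nabla h\T k+\alpha(h))=0$. The bound in (a) holds because $(0,c)$ is feasible. Multiplying the formula by $k$ gives
$$\norm{k}^2=-\lambda_1\nabla V\T k-\lambda_2\alpha(h)\le-\lambda_1\nabla V\T k .$$
If $\lambda_1=0$, then $k=0$ and $w=0$, so $c\le0$. This proves (b).

For (d), the pair consisting of \eqref{eq:active} and $w=\lambda_1/p$ makes both constraints active. It satisfies the KKT conditions with $\lambda_2=(\lambda_1\nabla V\T\nabla h-\alpha(h))/\norm{\nabla h}^2$, and both multipliers are positive near the given point.

Finally, $c>0$ implies $x\ne0$. If $k=0$, then $\lambda_2\nabla h=\lambda_1\nabla V\ne0$, so $\lambda_2>0$ and $\alpha(h)=0$. The converse in (c) follows from (d). \qed

\subsection{Proof of Theorem \ref{thm:convex}}

Fix a unit vector $e$ and let $x_0=\rho e$. For every $Q$,
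$$e\T\nabla V(x_0,Q)=(Qe)\T\nabla V_r(\rho Qe)>0 .$$
By compactness of $\SO(n)$, there is a ball $\{\norm{x-x_0}\le3\epsilon\}$ in the shell on which $e\T\nabla V>0$ for all $Q$. Take as obstacle the cup
$$\{\epsilon\le\norm{x-x_0}\le2\epsilon,\ e\T(x-x_0)\le\epsilon/2\}$$
with its edges rounded, and let
$$H=\{\norm{x-x_0}\le\epsilon,\ e\T(x-x_0)\le0\}.$$
A partition of unity gives an admissible $h$ for this obstacle that equals $\epsilon^2-\norm{x-x_0}^2$ near $H$.

Since $\C$ is invariant, a solution can leave $H$ only by making $e\T(x-x_0)$ positive. At points near $H$ where this quantity is positive, $e\T\nabla h<0$, and Lemma~\ref{lem:QP}(a) gives $e\T k\le0$. So no solution leaves $H$. \qed

\subsection{Proof of Theorem \ref{thm:plane}}

Let $\Delta$ be a closed disc in the shell. The field $\nabla V_r$ has index one at the origin and no other zero. The signed angle from $x$ to $\nabla V_r(x)$ therefore has a smooth real-valued branch $\eta$ on $\R^2\setminus\{0\}$. Choose a branch of $\arg x$ on $\Delta$ and put $\psi(x,Q)=\arg x+\eta(Qx)$. Then
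$$\nabla V=\norm{\nabla V}(\cos\psi,\sin\psi)\quad\text{on }\Delta\times\SO(2).$$
By compactness and Lemma~\ref{lem:QP}(a), there are positive constants $\Theta,M,\mu$, \emph{independent of $h$}, such that
$$|\psi|\le\Theta,\qquad|\dot\psi|\le M,\qquad\frac{c\norm{\nabla V}}{p^{-1}+\norm{\nabla V}^2}\ge\mu$$
whenever $x\in\Delta\cap\C$ and $\norm{\omega}\le\bar\omega$.

For $|\sigma|\le\Theta+2$, let $\nu(\sigma)=(\cos\sigma,\sin\sigma)$ and $\varrho(\sigma)=\epsilon e^{\sigma-\Theta-2}$. Let $y(\sigma)$ solve $y'=-\varrho\,\nu'$. This is an embedded arc of a logarithmic spiral, of length less than $\epsilon$. Choose $\epsilon<\mu/(4M)$ small enough to place the arc in the interior of $\Delta$. Use coordinates $x=y(\sigma)+s\nu(\sigma)$ near the arc. Thicken a slight extension of the arc on the side $s<0$ to obtain a smooth obstacle diffeomorphic to a disc. Choose an admissible $h$ for it with $h=s$ near the arc.

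For small $\delta>0$, formula \eqref{eq:active} holds on the set where $0\le s\le\delta$ and $|\sigma-\psi|\le\pi/3$, and there $\lambda_1\norm{\nabla V}\ge\mu/2$ and $0<\varrho-s\le\epsilon$. This set avoids the ends of the arc, since $|\sigma|\le\Theta+\pi/3$ on it. In these coordinates \eqref{eq:active} reads
$$\dot s=-\alpha(s),\qquad\dot\sigma=\frac{\lambda_1\norm{\nabla V}\sin(\psi-\sigma)}{\varrho-s}.$$
If $\pi/6\le|\sigma-\psi|\le\pi/3$, then
$$\tfrac{d}{dt}|\sigma-\psi|\le-\mu/(4\epsilon)+M<0 .$$
Hence $\{0\le s\le\delta,\ |\sigma-\psi|\le\pi/4\}$ is invariant under every signal bounded by $\bar\omega$. For each fixed $Q(0)$, the function $\sigma-\psi$ changes sign along the arc. The corresponding slice of the invariant set therefore has nonempty interior. \qed

\subsection{Proof of Lemma \ref{lem:CLF}}

{\bf Step 1: $V_r$ is a CLF.}
At a critical point of $U$ on a sphere, $(a,\theta_2+b,0,\dots,0)=m\theta$ for some $m\in\R$. Since $a,b>0$, we have $m\notin\{0,1\}$ and
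\begin{align}
\theta_1=\frac am,\quad\theta_2=\frac b{m-1},\quad\theta_3=\dots=\theta_n=0. \label{eq:crit}
\end{align}
At such a point,
\begin{align*}
\partial_\rho U&=2a'(\theta_1-a)+2b'(\theta_2+b)\\
&=-2aa'\,\frac{m-1}{m}+2bb'\,\frac{m}{m-1}.
\end{align*}
The coefficients $-a'$ and $b'$ are nonnegative and never both zero, so $\partial_\rho U\ne0$. Thus $U$ has no critical points. On $[r_1/4,r_1/2]$ and $[2r_2,4r_2]$, the first expression for $\partial_\rho U$ is positive for all $\theta$. Together with $\epsilon_0\rho^2\le U\le\rho^2/\epsilon_0$, this gives $\partial_\rho V_r>0$ there. Hence $V_r$ is a reference CLF.

{\bf Step 2: two tests for regularity.}
Suppose $0<\vartheta(x)<\pi$ and the restriction of $\vartheta$ to the sphere through $x$ has nonzero differential at $x$. Rotations fixing $x$ move $\Phi_x$ in all $n-2$ directions that preserve its angle with $x$. That angle is $\vartheta(Sx)$, whose differential supplies the remaining direction. So $x$ is regular.

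Suppose instead that $x$ is a nondegenerate critical point of $V_r$ on its sphere. The component of $S\T\nabla V_r(Sx)$ orthogonal to $x$ vanishes at $S=I_n$. Its derivative along $\hat\omega$ is the spherical Hessian applied to $\hat\omega x$. This derivative is onto $x^\perp=N(x)^\perp$, so $x$ is again regular.

{\bf Step 3: points off a great circle.}
Let $r_1\le\rho\le r_2$, so that $a=1/4$, $0<b\le1/4$ and $b'>0$. Put $\zeta=\theta_2+b$ and $\Gamma=\{\theta_3=\dots=\theta_n=0\}$. The points \eqref{eq:crit} lie on $\Gamma$ and have $\zeta\ne0$. Away from them,
\begin{align}
\cot\vartheta=\frac{\rho b'\zeta}{\sqrt{a^2+\zeta^2-(a\theta_1+\zeta\theta_2)^2}} . \label{eq:cot}
\end{align}
Where $\zeta=0$, the differential of \eqref{eq:cot} is a nonzero multiple of $d\theta_2$, which is nonzero because $|\theta_2|<1$. These points are regular. Where $\zeta\ne0$,
$$(\rho b'\tan\vartheta)^2=1+a^2/\zeta^2-E^2,\qquad E=a\theta_1/\zeta+\theta_2 .$$
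The $\theta_1$-derivative of the right side vanishes only if $E=0$, and then the $\theta_2$-derivative is $-2a^2/\zeta^3\ne0$. The map $\theta\mapsto(\theta_1,\theta_2)$ is a submersion off $\Gamma$. So all points off $\Gamma$ are regular.

{\bf Step 4: points on the great circle.}
On $\Gamma$ write $(\theta_1,\theta_2)=(\cos\phi,\sin\phi)$. The function $\zeta$ vanishes at two angles, $\phi_-\in(\pi,3\pi/2)$ and $\phi_+\in(7\pi/4,2\pi)$. Elsewhere $\partial_\phi U=2\zeta q$ and $\rho b'|\tan\vartheta|=|q|$, where
\begin{align*}
q&=\cos\phi-a\sin\phi/\zeta,\\
q'&=-\sin\phi-ab\cos\phi/\zeta^2,\\
q''&=-\cos\phi+ab\sin\phi/\zeta^2+2ab\cos^2\phi/\zeta^3 .
\end{align*}
Primes on $q$ denote derivatives in $\phi$. These formulas give the following facts.
\begin{itemize}
\item On $[0,\pi/2]$, $q'<0$.
\item On $(\pi/2,\pi)$, $q<0$ and $q''>0$, and $q'$ rises from $-1$ to $a/b$. So $q'$ has one zero, which is simple.
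\item On $[\pi,3\pi/2]\setminus\{\phi_-\}$, $q'>0$.
\item On $J=[3\pi/2,\phi_+)$, $q''<0$. Also $q(3\pi/2)<0$, $q(7\pi/4)=1/\sqrt2-a/(1-\sqrt2\,b)>0$, and $q\to-\infty$ at $\phi_+$. So $q$ has exactly two zeros in $J$, both simple, and $q'$ has exactly one zero, which is simple and lies between them.
\item On $(\phi_+,2\pi]$, $0<\zeta\le b$, so $q'\le b-(a/b)\cos\phi<0$.
\end{itemize}

The critical points on the sphere are the zeros of $q$, and all of these are simple. At each of them the Hessian in $\theta$ is block diagonal. It equals $2\zeta q'\ne0$ along $\Gamma$ and $-2mI_{n-2}$ in the other directions. So all critical points are nondegenerate, and hence regular. Since $n\ge3$, a local minimizer must have $m<0$. The equation $a^2/m^2+b^2/(m-1)^2=1$ has exactly one negative root. This proves (a).

By Step 2, the only points that can fail to be regular are the two zeros of $q'$. They are simple, so they vary smoothly with $\rho$, and $q\ne0$ at both. This proves (c).

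By \eqref{eq:crit}, the minimizer has an angle $\phi_0\in(\pi,\phi_-)$. Let $\phi_1$ be the first zero of $q$ in $J$. On $[\phi_0,\phi_-)$ we have $\zeta>0$, and $q$ increases from $0$ to $+\infty$. On $(\phi_-,\phi_1]$ we have $\zeta<0$, and $q$ increases from $-\infty$ to $0$. On both intervals $q'>0$. Hence $\vartheta$ maps $[\phi_0,\phi_1]$ bijectively onto $[0,\pi]$, and all points of this arc are regular. The endpoints depend continuously on $\rho$. So $(\rho,\phi)\mapsto(\rho,\vartheta)$ is a continuous bijection from a compact set onto $[r_1,r_2]\times[0,\pi]$. Its inverse is continuous and defines $X$. This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

All signals below are bounded by $\bar\omega$. Where $V_r$ is radial, the dynamics of $x$ do not depend on $(Q,\omega)$, and Lemma~\ref{lem:QP}(b),(c) shows that $\norm{x}$ strictly decreases for $x\ne0$. So $\C\cap\{\norm{x}\le L\}$ is invariant for every $L\ge4r_2$, and solutions exist for all $t\ge0$. Likewise, $B$ is invariant, the origin is locally uniformly asymptotically stable, and all solutions in $B$ converge to it.

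Let $\mathcal T\subset\C\times\SO(n)$ be the set of states from which no signal brings $x$ into $B$. It is closed, by continuous dependence on initial conditions, and it is forward invariant under every signal. We must show that $\mathcal T$ is empty.

{\bf Step 1: local controllability.}
Call a boundary equilibrium $(y,Q)$ regular if $Qy$ is regular. By \eqref{eq:active}, near such a point the system restricts to a smooth control system on $\partial\C\times\SO(n)$,
$$\dot y=-\lambda_1P\nabla V(y,Q),\qquad\dot Q=Q\hat\omega .$$
The direction of $\nabla V(y,SQ)$ is $Q\T\Phi_{Qy}(S)$. So the derivative of $P\nabla V$ with respect to the orientation is onto the tangent space of $\partial\C$. Since $P\nabla V=0$ at the equilibrium, the linearization at $\omega=0$ has the form
$$\dot v_1=A_1v_1+A_2v_2,\qquad\dot v_2=\omega,$$
with $A_2$ surjective. This linear system is controllable.

We apply the linear test \cite[Thm.~3.8]{Coron2007}: if the linearization at an equilibrium is controllable, then for each $\epsilon>0$ any two states sufficiently close to it can be joined in time $\epsilon$ by a control bounded by $\epsilon$. For small $\epsilon$, these solutions stay where \eqref{eq:active} holds. Consequently:

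\smallskip
$(*)$ \emph{Each regular boundary equilibrium has a neighborhood in $\partial\C\times\SO(n)$ that is either contained in $\mathcal T$ or disjoint from $\mathcal T$.}
\smallskip

{\bf Step 2: a connected family of equilibria.}
Let $\Sigma$ be a connected component of $\partial\C$. For $y\in\Sigma$ put $Y(y)=X(\norm{y},\angle(y,\nu(y)))$, and define
$$\mathcal G_\Sigma=\{(y,Q):y\in\Sigma,\ Qy=Y(y),\ Q\nu(y)=N(Y(y))\}.$$
This is a compact set of regular boundary equilibria. The pairs of vectors $(y,\nu)$ and $(Y,N(Y))$ have the same lengths and enclose the same angle. Since $n\ge3$, some rotation maps the first pair to the second. The set of all such rotations is a coset of $\SO(n-2)$, or of $\SO(n-1)$ if the vectors are parallel, and so it is connected.

The projection $\mathcal G_\Sigma\to\Sigma$ is thus a closed continuous surjection with connected fibers onto a connected space. It follows that $\mathcal G_\Sigma$ is connected. By $(*)$, it is either contained in $\mathcal T$ or disjoint from $\mathcal T$. In the first case we call $\Sigma$ \emph{bad}.

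{\bf Step 3: local minimizers of $V$ on $\mathcal T$.}
Let $(y,Q)$ be a local minimizer of $V$ on $\mathcal T$. We claim that $y$ lies on a bad component and that $\nu(y)=y/\norm{y}$.

By invariance, $\dot V\ge0$ at $(y,Q)$ for every constant signal. Taking $\omega=0$, Lemma~\ref{lem:QP}(b),(c) shows that $(y,Q)$ is a boundary equilibrium. Then $k=0$ there for every $\omega$, so $\nabla V\T\hat\omega y\ge0$ for all $\norm{\omega}\le\bar\omega$. Hence $\nabla V$ is parallel to $y$, and $Qy$ is a critical point of $V_r$ on its sphere.

By Lemma~\ref{lem:CLF}(a), $Qy$ is regular. By $(*)$, $\mathcal T$ contains $(y,Q')$ for all $Q'$ near $Q$. So $Qy$ is a local minimizer of $V_r$ on its sphere, which means that $Qy=X(\norm{y},0)$. Therefore $\nu(y)=y/\norm{y}$, and $(y,Q)$ belongs to $\mathcal G_\Sigma$ for the component $\Sigma$ containing $y$. This proves the claim.

{\bf Step 4: reduction to the bad obstacles.}
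Suppose $\mathcal T\ne\emptyset$. By the Jordan--Brouwer theorem \cite{GP1974}, each component $\Sigma$ divides $\R^n$ into two open connected sets. The interior of $\C$ is connected, so it lies in one of them. The other, $O_\Sigma$, is a component of $\R^n\setminus\C$ with boundary $\Sigma$. Let $\C'$ be the union of $\C$ and all $O_\Sigma$ with $\Sigma$ not bad. Then $\C'$ is closed and connected, its boundary is the union of the bad components, and it agrees with $\C$ near that boundary.

Let $K_s$ be the component of the origin in $\C'\cap\{\norm{x}<s\}$. The sets $K_s$ are path connected, open in $\C'$, increasing in $s$, and exhaust $\C'$. Define
\begin{align*}
D&=\{y\in\partial\C':\nu(y)=y/\norm{y}\},\\
W(s)&=\min\nolimits_{S_s}V_r .
\end{align*}
The set $D$ is compact. Since $V_r$ has no nonzero critical point, its minimum over $\{\norm{x}\ge s\}$ is attained only on $S_s$. So $W$ increases strictly to infinity, and $V(x,Q)<W(s)$ implies $\norm{x}<s$. We claim:

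\smallskip
$(**)$ \emph{If some $(x,Q)\in\mathcal T$ has $x\in K_s$ and $V(x,Q)<W(s)$, then $K_s$ meets $D$.}
\smallskip

Indeed, such pairs form a relatively open subset of $\mathcal T$. A sequence minimizing $V$ on this subset has a limit point $(y,Q)\in\mathcal T$ with $V(y,Q)<W(s)$. Then $\norm{y}<s$, so $y\in K_s$. Thus $(y,Q)$ is a local minimizer of $V$ on $\mathcal T$, and Step 3 gives $y\in D$.

By $(**)$, $K_s$ meets $D$ for large $s$. From now on let $s$ be the supremum of the radii for which it does not. Then $r_1\le s<\infty$. Path connectedness gives $K_s=\bigcup_{s'<s}K_{s'}$, so $K_s\cap D=\emptyset$.

{\bf Step 5: the closure $\overline{K_s}$ meets $D$.}
Suppose it does not. We show that $\overline{K_s}$ is relatively open in $F=\C'\cap\{\norm{x}\le s\}$. This is clear at points of norm less than $s$, so let $z\in\overline{K_s}$ have norm $s$.

Put $v=-z$ if $z$ is interior to $\C'$, and $v=\nu(z)-z/s$ otherwise. Since $z\notin D$, we have $v\T z<0$, and in the second case also $v\T\nu(z)>0$. Fix a small $\tau>0$. For every $z'\in F$ close enough to $z$, the segment $(z',z+\tau v]$ then lies in $\C'\cap\{\norm{x}<s\}$. One such $z'$ belongs to $K_s$, so $z+\tau v\in K_s$. Hence all such $z'$ belong to $\overline{K_s}$, as required.

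The set $\bigcap_{s'>s}\overline{K_{s'}}$ is a nested intersection of compact connected sets, so it is connected. It lies in $F$, contains the origin, and meets $D$ by compactness. It must lie in the open and closed subset $\overline{K_s}$ of $F$, which is a contradiction.

{\bf Step 6: crossing the pass.}
Take $y\in D\cap\overline{K_s}$. Since $y\notin K_s$, we have $\norm{y}=s$. Because $\nu(y)=y/s$, near $y$ the set $\C'$ has the form $\{\rho\theta:\rho\ge\varrho(\theta)\}$ with $\varrho$ smooth. Take points of $K_s$ tending to $y$ and move them radially inward to $\partial\C'$. This gives points $y_i\in K_s\cap\partial\C'$ with $y_i\to y$.

Choose $Q$ with $Qy=X(s,0)$. Then $(y,Q)\in\mathcal G_\Sigma\subset\mathcal T$, where $\Sigma$ is the bad component containing $y$. Choose $Q^{(i)}\to Q$ with $Q^{(i)}y_i=X(\norm{y_i},0)$. By $(*)$, $(y_i,Q^{(i)})\in\mathcal T$ for large $i$, and
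$$V(y_i,Q^{(i)})=W(\norm{y_i})<W(s).$$
By $(**)$, $K_s$ meets $D$, contrary to Step 4. Hence $\mathcal T$ is empty. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Invariance and local stability were shown above. A solution converges exactly when it enters $B$, so the exceptional set is closed. Fix $L\ge4r_2$ and let $K=\C\cap\{\norm{x}\le L\}$. It suffices to show that the exceptional set meets $K$ in a null set.

Let $\Lambda$ be a Lipschitz constant of $k$ in $x$ on $K$, uniform in $Q$ and $\norm{\omega}\le\bar\omega$. For any such signal, Gronwall's inequality shows that the time-$t$ map $\varphi_t:K\to K$ is injective, with an $e^{\Lambda t}$-Lipschitz inverse on its image. So, for Borel sets $Z\subset K$,
\begin{align}
\vol(\varphi_t^{-1}(Z))\le e^{n\Lambda t}\vol(Z). \label{eq:vol}
\end{align}

{\bf Step 1: a nondegenerate orientation.}
Call $Q$ \emph{good} if, for each boundary equilibrium $(y,Q)$, the point $y$ is a nondegenerate critical point of $V(\cdot,Q)$ on $\partial\C$. The degenerate boundary equilibria form a compact set, so the good orientations form an open set. We show that this set has full measure.

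For $j=1,2$, the set
$$\mathcal M_j=\{(y,Q)\in\partial\C\times\SO(n):Qy=z_j(\norm{y})\}$$
is a smooth bundle over $\partial\C$ with fiber $\SO(n-1)$. Its dimension equals that of $\SO(n)$. A boundary equilibrium in $\mathcal M_j$ also satisfies $Q\nu(y)=N(z_j)$. As $N(z_j)$ is not parallel to $z_j$, this selects in each fiber at most one coset of $\SO(n-2)$, which is a null set because $n\ge3$. These equilibria thus form a null subset of $\mathcal M_j$. Its image under the smooth projection to $\SO(n)$ is null as well.

On the open set where $\nabla V\T\nu>0$ and $(y,Q)\notin\mathcal M_1\cup\mathcal M_2$, the zeros of $P\nabla V$ are regular boundary equilibria, by Lemma~\ref{lem:CLF}(c). There the derivative of $P\nabla V$ in $Q$ is surjective. By the parametric transversality theorem \cite{GP1974}, for almost every $Q$ these zeros are nondegenerate as zeros in $y$. So almost every $Q$ is good, and we may fix a good $Q^\circ\in\mathcal Q$.

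Let $\varphi^\circ_t$ be the flow on $K$ with $Q=Q^\circ$ and $\omega=0$. Its equilibria are the origin and finitely many boundary points. By \eqref{eq:active}, the eigenvalues at a boundary equilibrium are $-\alpha'(0)$ and those of $-\lambda_1$ times the Hessian of $V$ on $\partial\C$. They are real and nonzero. So each equilibrium is either asymptotically stable, and we call it a \emph{sink}, or is hyperbolic with a positive eigenvalue, and we call it a \emph{saddle}. The origin is a sink.

{\bf Step 2: one signal serves all sinks.}
Start a solution at each sink, with orientation $Q^\circ$. By part (i), a signal of finite duration brings the first solution into $B$. Continue it with a signal that brings the second solution into $B$ from the state it has reached, and so on. Since $B$ is invariant, the concatenation brings all of them into $B$. Extend it by zero to an integer duration.

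Solutions depend continuously on the initial state and on $\omega\in L^1$. So there are $\omega^\circ\in\mathcal W$ and a neighborhood $O$ of the set of sinks in $K$ such that $\omega^\circ$ brings every state of $O\times\{Q^\circ\}$ into $B\times\SO(n)$.

{\bf Step 3: volume that lingers near a saddle.}
Let $A$ be the Jacobian at a saddle, and let $v$ be an eigenvector for a positive eigenvalue. By hyperbolicity, there is a symmetric matrix $H$ with $A\T H+HA>0$, and then $v\T Hv>0$. In a small ball around the saddle, the difference $d$ of two solutions satisfies
$$\tfrac{d}{dt}(d\T Hd)\ge2\kappa\,d\T Hd$$
for some $\kappa>0$. If both solutions stay in the ball for a time $\tau$, and $d(0)$ is parallel to $v$, then $\norm{d(0)}$ is at most a constant times $e^{-\kappa\tau}$. By Fubini's theorem, the states of $K$ that stay in this ball for a time $\tau$ have volume at most $C_1e^{-\kappa\tau}$. We take the same $C_1$ and $\kappa$ for all saddles.

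{\bf Step 4: volume that misses the sinks.}
We claim that there are $C_2,\kappa'>0$ such that, for all large $T$,
\begin{align}
\vol\{x\in K:\varphi^\circ_T(x)\notin O\}\le C_2e^{-\kappa'T}. \label{eq:tail}
\end{align}
Surround the equilibria by disjoint closed balls of radius $\delta$. Take $\delta$ so small that Step 3 applies at the saddles, and that a solution entering the ball of a sink stays in $O$ afterwards. Outside the concentric open balls of radius $\delta/2$, $\dot V$ is bounded above by a negative constant, by Lemma~\ref{lem:QP}(b). Since $V$ never increases, the total time that any solution spends there is at most a constant $T_0$.

A \emph{visit} is a maximal subinterval of $[0,T]$ during which the solution stays in one $\delta$-ball and enters its $\delta/2$-ball. The time outside visits is at most $T_0$. Every visit but the last includes a crossing of an annulus of width $\delta/2$ at bounded speed, and these crossings also count toward $T_0$. So the number of visits is at most a constant $M$.

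Suppose $\varphi^\circ_T(x)\notin O$. Then all visits are to saddles. Denote them, in order, by $[s_i,s_i+\tau_i]$, and put
$$G=1+n\Lambda/\kappa,\qquad\epsilon=\frac1{2(M+1)(1+G)^M}.$$
For large $T$, some visit satisfies $\tau_i\ge Gs_i+\epsilon T$. Otherwise we would have $s_1\le T_0$ and
$$s_{i+1}\le(1+G)s_i+\epsilon T+T_0,$$
where the term following the last starting time is taken to be $T$. This gives $T\le(M+1)(1+G)^M(\epsilon T+T_0)$, which is false for large $T$.

For such a visit let $l=\lceil s_i\rceil$. The solution from $\varphi^\circ_l(x)$ stays in the ball of a saddle for a time at least $G(l-1)+\epsilon T-1$. By Step 3 and \eqref{eq:vol}, the states $x$ for which this holds with a given $l$ have volume at most a constant times
$$e^{n\Lambda l}e^{-\kappa Gl}e^{-\kappa\epsilon T}=e^{-\kappa l}e^{-\kappa\epsilon T}.$$
Summing over $l\ge0$ proves \eqref{eq:tail} with $\kappa'=\kappa\epsilon$.

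{\bf Step 5: conclusion.}
Infinitely many stages $j$ have $(Q_j,\omega_j)=(Q^\circ,\omega^\circ)$. By Step 2, a solution that never enters $B$ must be outside $O$ at the end of the pause in each of these stages. That pause starts at time $t_j$ and lasts $jt_j$. By \eqref{eq:vol} and \eqref{eq:tail}, for all large such $j$ the exceptional initial states in $K$ have volume at most
$$C_2\exp\big((n\Lambda-\kappa'j)\,t_j\big).$$
Since $t_j\ge1$, this bound tends to zero. \qed

\end{document}
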